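# An Ekeland variational principle for compactly coupled acyclic games with dictated constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games on metric spaces whose individual costs are bounded and lower semicontinuous, and whose interaction terms depend continuously, in the bounded Lipschitz norm, on signals from compact spaces. We prove that such a game has Ekeland-type equilibria for every tolerance and every complete shared constraint if and only if it has no finite improvement cycle. No convexity, potential function or triangle inequality is assumed. For $C^1$ games on compact convex subsets of Euclidean spaces, acyclicity is equivalent to the existence, for every $\varepsilon>0$, of a polynomial potential for the improvements of slope at least $\varepsilon$. Under semicontinuity assumptions, acyclicity also gives exact equilibria on every compact shared constraint when there are two players, or when the costs are differentiable and an influence graph is strongly connected. A smooth three-player example shows that exact existence fails in general.

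*2020 Mathematics Subject Classification.* 49J53, 58E30, 91A10, 91A14.

*Key words and phrases.* Ekeland's variational principle, improvement cycle, closing lemma, quasi-equilibrium problem, generalized Nash equilibrium problem.

## 1. Introduction

Ekeland's variational principle (EVP) [8] produces exact minimizers of slightly perturbed functions without compactness or convexity. It was carried over to equilibrium problems by Oettli and Théra [16] and by Bianchi, Kassay and Pini [3], for bifunctions satisfying the triangle inequality. Castellani and Giuli [4] weakened this hypothesis to cyclic antimonotonicity, and moving constraints were considered in [7]. Both hypotheses supply a function $\varphi$ with $\Phi(x,y)\ge\varphi(y)-\varphi(x)$, to which the scalar principle is then applied.

Building on the graphical EVP of Alfuraidan and Khamsi [1], Chaipunya, Chuensupantharat and Sanguansuttigul [5] used this method for quasi-equilibrium problems whose constraints come from a graph. They also introduced *dictated* games, in which an authority prescribes the feasible deviations. To secure the triangle inequality, they assume that each cost is the sum of a term in the player's own decision and a term in the decisions of the others. Preferences then do not interact at all. This raises the question of which interacting costs admit a variational principle whatever constraint is dictated.

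There is one evident obstruction. If finitely many unilateral improvements form a cycle, the dictator can allow only the profiles on that cycle. For finite games, absence of cycles is equivalent to the existence of a generalized ordinal potential [15]. For games with a shared constraint in the sense of Rosen [17], a continuous potential can replace convexity [9], but an acyclic continuous game need not have one (compare [18] and Example 5.1). Kukushkin [13, 14] proved that acyclicity nevertheless yields a Nash equilibrium on a compact *product* of strategy sets, under continuity conditions. For a single relation or bifunction on a compact set, see [2, 12]. These results do not cover shared constraints, and we shall see that Kukushkin's conclusion can fail under them.

In this paper, we show that finite cycles are the only obstruction to the variational principle for compactly coupled systems with bounded lower semicontinuous individual costs (Theorem 3.1). For a single bifunction, a lower bound on the individual cost suffices (Theorem 4.1). The main step is a closing lemma, which turns arbitrarily long paths of steep improvements into a finite cycle. Section 5 derives polynomial potentials for $C^1$ games on compact convex Euclidean sets, gives two sufficient conditions for exact equilibria on compact constraints, and presents the counterexamples. We work with the metric itself and with ordinary lower semicontinuity, rather than with the $w$-distances and the semicontinuity from above used in [5].

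## 2. Preliminaries

Let $(X^i,d_i)$, $i=1,\dots,k$, be nonempty metric spaces, and equip $X:=\prod_iX^i$ with $d:=\sum_i d_i$. We write $(a|x^{-i})$ for the profile obtained from $x$ by replacing $x^i$ with $a$. A *system* is a family of functions $\Phi^i:X\times X^i\to\mathbb R$ with $\Phi^i(x,x^i)=0$. For $k=1$ this is a bifunction. A game with costs $c^i:X\to\mathbb R$ defines the system
$$\Phi^i(x,a):=c^i(a|x^{-i})-c^i(x).$$

A *move* of player $i$ is a pair $(x,y)$ with $y=(a|x^{-i})\ne x$. It is *improving* if $\Phi^i(x,a)<0$. For $\varepsilon>0$, it is *$\varepsilon$-steep* if
$$\Phi^i(x,a)+\varepsilon d(x,y)\le0 .$$
An *improvement path* is a nonempty finite sequence of consecutive improving moves. It is a *cycle* if it ends where it starts, and the system is *acyclic* if there is no such cycle in $X$. An *$\varepsilon$-potential* is a lower semicontinuous (lsc) function $P:X\to\mathbb R$, bounded below, such that
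$$P(y)+d(x,y)\le P(x)\quad\text{for every $\varepsilon$-steep move }(x,y).$$

**Definition 2.1.** A *dictator* is a nonempty set $S\subseteq X$ together with a map $K:S\rightrightarrows S$ such that $x\in K(x)$ for all $x\in S$. Put $K^i(x):=\{a\mid(a|x^{-i})\in K(x)\}$. A point $x\in S$ is an *equilibrium* if $\Phi^i(x,a)\ge0$ for all $i$ and $a\in K^i(x)$. It is an *$\varepsilon$-Ekeland equilibrium* if
$$\Phi^i(x,a)+\varepsilon d_i(x^i,a)>0\qquad\text{for all $i$ and all }a\in K^i(x)\setminus\{x^i\}.$$
The dictator is *complete* if

(a) $y\in K(x)$ implies $K(y)\subseteq K(x)$, and

(b) every Cauchy sequence with $x_{n+1}\in K(x_n)$ converges to a point of $\bigcap_nK(x_n)$.

Conditions (a) and (b) correspond to transitivity, $G$-completeness and (OSC1) in [5]. The *shared constraint* $S$ is the dictator $K\equiv S$. It is complete exactly when $(S,d)$ is complete. Its equilibria, exact or of Ekeland type, remain so for every dictator on $S$, transitive or not.

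Let $BL(X^i)$ be the space of bounded Lipschitz functions on $X^i$, with $\|g\|:=\max\{\sup|g|,\operatorname{Lip}g\}$.

**Definition 2.2.** A system is *compactly coupled* if there are

- lsc functions $\theta^i:X^i\to\mathbb R$, bounded below (the *individual costs*),
- compact metric spaces $(Z^i,\rho_i)$ and uniformly continuous maps $\pi^i:X^i\to Z^i$ (the *signals*),
- continuous maps $z\mapsto g^i_z$ from $Z:=\prod_jZ^j$ to $BL(X^i)$,

such that, with $f^i_z:=\theta^i+g^i_z$ and $\pi(x):=(\pi^j(x^j))_j$,
$$\Phi^i(x,a)=f^i_{\pi(x)}(a)-f^i_{\pi(x)}(x^i).$$
We equip $Z$ with $\rho:=\max_j\rho_j$.

**Example 2.1.** (1) The separable costs of [5], with $\theta^i$ lsc and bounded below, correspond to $g^i_z=0$.

(2) Let each $X^i$ be a compact convex subset of a Euclidean space, and let each $c^i$ be $C^1$ near $X$. Take $Z^i=X^i$, $\pi^i=\mathrm{id}$, $\theta^i=0$ and $g^i_z=c^i(\cdot|z^{-i})$.

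(3) Let each $X^i$ be a bounded subset of a Banach space, and let
$$c^i(x)=\theta^i(x^i)+H^i(T^1x^1,\dots,T^kx^k).$$
Here $\theta^i$ is lsc and bounded below, the $T^j$ are compact linear operators into Banach spaces, and $H^i$ is $C^1$. Take for $Z^j$ the closed convex hull of $T^jX^j$, with $\pi^j=T^j$ and $g^i_z(a)=H^i(T^ia|z^{-i})$.

In (2) and (3), $z\mapsto g^i_z$ is continuous because a $C^1$ function and its derivative are uniformly continuous on the compact convex set $Z$.

We shall need Birkhoff's recurrence theorem; see [11, Chapter 1].

**Proposition 2.1.** *If $T$ is a continuous self-map of a nonempty compact metric space, then there are a point $\omega$ and integers $N_j\to\infty$ such that $T^{N_j}\omega\to\omega$.*

## 3. Ekeland's variational principle

This section is devoted to our main result.

**Theorem 3.1.** *For a compactly coupled system with bounded individual costs, the following are equivalent.*

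(i) *The system is acyclic.*

(ii) *For every $\varepsilon>0$ there is a bounded $\varepsilon$-potential.*

(iii) *For every $\varepsilon>0$, every complete dictator $(S,K)$ and every $\tilde x\in S$, there is an $\varepsilon$-Ekeland equilibrium in $K(\tilde x)$.*

(iv) *For every $\varepsilon>0$, every finite shared constraint has an $\varepsilon$-Ekeland equilibrium.*

We build the potential from paths that are allowed small jumps, an idea from Conley's theory [6] and its metric version [10]. The difficulty is to remove the jumps, since (i) forbids only exact cycles. Steep moves may be arbitrarily short, different players may move at very different rates, and no player can correct an error in another player's coordinate.

For the constructions below, fix a compactly coupled system and $\Lambda\ge1$ with $\|g^i_z\|\le\Lambda$ for all $i,z$. Put
$$p_i(a,b):=d_i(a,b)+\max\{\theta^i(b)-\theta^i(a),0\},\qquad p(x,y):=\sum_ip_i(x^i,y^i).$$
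These functions satisfy the triangle inequality. Moreover,
$$f^i_z(b)-f^i_z(a)\le\Lambda p_i(a,b),\qquad p(x,y)\le(1+\Lambda)d(x,y)\ \text{ if $(x,y)$ is improving}.\tag{3.1}$$

An *$\varepsilon$-chain* $\Gamma$ is a finite sequence of profiles, possibly a single one, in which each step is labelled either as a move or as a *jump*. The moves must be $\varepsilon$-steep, while the jumps are arbitrary. The *length* $\ell(\Gamma)$ is the sum of $d$ over the moves, and $J(\Gamma)$ is the sum of $p$ over the jumps.

Given $0<\mu<\varepsilon$, use uniform continuity to choose $\kappa>0$ and then $r>0$ such that, for all $i$,
$$\rho(z,z')\le2\kappa\ \Rightarrow\ \|g^i_z-g^i_{z'}\|\le\varepsilon-\mu,\qquad d_i(a,b)\le2r\ \Rightarrow\ \rho_i(\pi^ia,\pi^ib)\le\kappa.\tag{3.2}$$
We cut a chain into consecutive *blocks*, ending each block as soon as the total length of its moves is at least $r$. A remainder of length less than $r$ may be left at the end. Block $b=0,1,\dots$ runs from a profile $u_b$ to a profile $u_{b+1}$, and $\ell_{b,i}$ denotes the total length of the moves of player $i$ in it.

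**Lemma 3.1.** *Suppose $J(\Gamma)\le r$. Then every step of block $b$ starts within distance $2r$ of $u_b$. Moreover, whenever $\rho(z,\pi(u_b))\le\kappa$,*
$$f^i_z(u^i_{b+1})-f^i_z(u^i_b)\le-\mu\ell_{b,i}+\Lambda J(\Gamma).\tag{3.3}$$

*Proof.* Before the last step of the block, the moves cover a distance less than $r$ and the jumps a distance at most $r$. This proves the first claim.

Hence $\rho(z,\pi(x))\le2\kappa$ for every step $(x,y)$ of the block. If the step is a move of player $i$, then (3.2) gives
$$f^i_z(y^i)-f^i_z(x^i)\le\Phi^i(x,y^i)+(\varepsilon-\mu)d(x,y)\le-\mu d(x,y).$$
The left side vanishes for a move of another player, and it is at most $\Lambda p(x,y)$ for a jump. Summing over the block gives (3.3). □

**Lemma 3.2** (Closing lemma). *Assume that the individual costs are bounded. Suppose that there is a sequence of $\varepsilon$-chains with $\ell\to\infty$ and $J\to0$. Then there is an improvement cycle. If $X$ is compact and $0<\varepsilon'<\varepsilon$, the cycle can be chosen to consist of $\varepsilon'$-steep moves.*

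*Proof.* We prove both claims together. For the first, put $\varepsilon':=0$. For the second, replace $Z^i$ by $Z^i\times X^i$ with the maximum metric and $\pi^i$ by $(\pi^i,\mathrm{id})$, so that $\rho_i(\pi^ia,\pi^ib)\ge d_i(a,b)$. Fix $\mu\in(\varepsilon',\varepsilon)$, and take $\kappa,r$ as in (3.2).

*Step 1: a compact space of records.* Let $B$ bound all $|f^i_z|$. For $a\in X^i$, define $F^i(a)\in C(Z)$ by $F^i(a)(z):=f^i_z(a)$. These functions are uniformly bounded, and they are equicontinuous because
$$|f^i_z(a)-f^i_{z'}(a)|\le\|g^i_z-g^i_{z'}\|.$$
By the Arzelà–Ascoli theorem, the closure $Y^i$ of $\{(\pi^ia,F^i(a))\mid a\in X^i\}$ in $Z^i\times C(Z)$ is compact.

An $\varepsilon$-steep move has length at most $2B/\varepsilon$. Therefore the *record* of block $b$,
$$\Big(\big(\pi^iu_b^i,F^i(u^i_b)\big)_i,\ (\ell_{b,i})_i\Big),$$
lies in the compact space
$$Q:=\prod_iY^i\times\Big\{\lambda\in[0,\infty)^k\ \Big|\ r\le\sum_i\lambda_i\le r+2B/\varepsilon\Big\}.$$
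We use maximum metrics on $Y^i$ and $Q$.

*Step 2: a recurrent limit.* Let $\Omega$ be the set of sequences $\omega=(\omega_0,\omega_1,\dots)$ in $Q$ with the following property. For every $N$ and every $\delta>0$, some $\varepsilon$-chain with $J<\delta$ has blocks $0,\dots,N$ whose records are within $\delta$ of $\omega_0,\dots,\omega_N$.

The number of blocks in the given chains tends to infinity, so a diagonal argument shows that $\Omega\neq\emptyset$. The set $\Omega$ is closed in the product topology. The shift maps it into itself, since deleting the first block of a chain leaves a chain with the remaining blocks. By Proposition 2.1, we may fix a recurrent point $\omega\in\Omega$.

Let $(\lambda_{b,i})_i$ be the length component of $\omega_b$. Call player $i$ *active at $b$* if $\lambda_{b,i}>0$. At every $b$ some player is active. Let $A$ be the set of players who are active at some index, and let $b_i$ be the first such index for $i\in A$. Choose $\eta\in(0,\kappa)$ with
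$$(1+\varepsilon')\eta<(\mu-\varepsilon')\min_{i\in A}\lambda_{b_i,i}.\tag{3.4}$$
By recurrence, there is $N>\max_{i\in A}b_i$ such that $\omega_N$ is within $\eta$ of $\omega_0$.

With $N$ fixed, take chains $\Gamma_n$ with $J(\Gamma_n)\to0$ whose records of blocks $0,\dots,N$ converge to $\omega_0,\dots,\omega_N$. We suppress $n$ in $u_b$ and $\ell_{b,i}$. The symbol $o(1)$ refers to $n\to\infty$.

*Step 3: a closed sequence of profiles.* Define
$$q_i(a,a'):=\max\Big\{\rho_i(\pi^ia,\pi^ia'),\ \sup_z\big[f^i_z(a')-f^i_z(a)\big]\Big\}.$$
This function satisfies the triangle inequality and is dominated by the distance between the corresponding points of $Y^i$. Hence
$$q_i(u_N^i,u_0^i)\le\eta+o(1).\tag{3.5}$$
If $i$ is not active at $b<N$, then (3.1) gives
$$p_i(u^i_b,u^i_{b+1})\le(1+\Lambda)\ell_{b,i}+J(\Gamma_n)=o(1).$$
By (3.1) and the uniform continuity of $\pi^i$, it follows that
$$q_i(u^i_b,u^i_{b+1})=o(1).\tag{3.6}$$

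For $i\in A$, let $e_i$ be the last index below $N$ at which $i$ is active, and put $w_0^i:=u^i_{e_i+1}$. For $i\notin A$, put $w^i_0:=u^i_0$. For $0\le b<N$, define
$$w^i_{b+1}:=\begin{cases}u^i_{b+1}&\text{if $i$ is active at $b$},\\ w^i_b&\text{otherwise}.\end{cases}$$
Then $w_N=w_0$. For $i\in A$, (3.6) gives $q_i(w_0^i,u_N^i)=o(1)$. Using (3.5), (3.6) and the triangle inequality, we obtain for $b<N$
$$q_i(w^i_b,u^i_b)\le\begin{cases}\eta+o(1)&\text{if $i\in A$ and $b\le b_i$},\\ o(1)&\text{otherwise}.\end{cases}\tag{3.7}$$

*Step 4: all moves improve.* Pass from $w_b$ to $w_{b+1}$ by letting the players active at $b$ change their coordinates one at a time. The player who made the final move of block $b$ goes last, if she is active.

Let $x$ be the current profile when player $i$ is about to move. Each coordinate $x^j$ is either $w^j_b$ or $u^j_{b+1}$. If $j$ has not moved in this passage, (3.7) gives $\rho_j(\pi^jx^j,\pi^ju^j_b)\le\kappa$ for large $n$. If $j$ has moved, then she did not make the final move of the block. Thus $d_j(x^j,u^j_b)\le2r$ by Lemma 3.1, and (3.2) gives the same bound.

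We may therefore apply (3.3) with $z=\pi(x)$. Since $x^i=w^i_b$, we get
$$\Phi^i(x,u^i_{b+1})\le-\mu\lambda_{b,i}+q_i(w^i_b,u^i_b)+o(1).$$
If $\varepsilon'>0$, then $q_i\ge d_i$, and so
$$d_i(w^i_b,u^i_{b+1})\le q_i(w^i_b,u^i_b)+\lambda_{b,i}+o(1).$$
For either choice of $\varepsilon'$, we conclude that
$$\Phi^i(x,u^i_{b+1})+\varepsilon'd_i(x^i,u^i_{b+1})\le-(\mu-\varepsilon')\lambda_{b,i}+(1+\varepsilon')q_i(w^i_b,u^i_b)+o(1).$$
For large $n$ the right side is negative. When $b=b_i$, this follows from (3.4) and (3.7). When $b>b_i$, it follows from (3.7) and $\lambda_{b,i}>0$.

There are at most $kN$ such inequalities, so a single $n$ satisfies all of them. Since $w_N=w_0$, we have the required cycle. □

**Lemma 3.3.** *Let $\varepsilon,\delta>0$, and suppose that*
$$P(x):=\sup\{\ell(\Gamma)\mid\Gamma\text{ is an $\varepsilon$-chain starting at }x,\ J(\Gamma)<\delta\}$$
*is finite for every $x\in X$. Then $P$ is an $\varepsilon$-potential.*

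*Proof.* Clearly $P\ge0$. Placing an $\varepsilon$-steep move $(x,y)$ in front of a chain from $y$ shows that $P(x)\ge d(x,y)+P(y)$.

If $x_n\to x$, then $p(x_n,x)\to0$ because each $\theta^i$ is lsc. Given a chain $\Gamma$ from $x$ with $J(\Gamma)<\delta$, we can thus place the jump $(x_n,x)$ in front of it for large $n$ and keep $J<\delta$. So $\liminf_nP(x_n)\ge\ell(\Gamma)$, and $P$ is lsc. □

The next lemma is the usual argument for the graphical EVP [1, 8].

**Lemma 3.4.** *If an $\varepsilon$-potential $P$ exists, then for every complete dictator $(S,K)$ and every $\tilde x\in S$ there is an $\varepsilon$-Ekeland equilibrium $\hat x\in K(\tilde x)$ with $d(\tilde x,\hat x)\le P(\tilde x)-P(\hat x)$.*

*Proof.* Put $D(x):=\{y\in K(x)\mid P(y)+d(x,y)\le P(x)\}$. Then $x\in D(x)$, and $y\in D(x)$ implies $D(y)\subseteq D(x)$. Starting from $x_0:=\tilde x$, choose $x_{n+1}\in D(x_n)$ with
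$$P(x_{n+1})\le\inf_{D(x_n)}P+2^{-n}.$$
Since $P$ is bounded below, $(x_n)$ is Cauchy. Its limit $\hat x$ lies in every $K(x_n)$, and hence in every $D(x_n)$ because $P$ is lsc.

If $y\in D(\hat x)$, then $P(y)\ge P(x_{n+1})-2^{-n}\ge P(\hat x)-2^{-n}$ for all $n$, which forces $y=\hat x$. So no $\varepsilon$-steep move leads from $\hat x$ into $K(\hat x)$. □

*Proof of Theorem 3.1.* Assume (i) and fix $\varepsilon>0$. By Lemma 3.2, there are $L,\delta>0$ such that every $\varepsilon$-chain with $J<\delta$ has length at most $L$. Lemma 3.3 then gives (ii). Lemma 3.4 shows that (ii) implies (iii), and (iv) is a special case of (iii).

Finally, the moves of an improvement cycle are all $\varepsilon$-steep for some $\varepsilon>0$. Its profiles form a finite shared constraint with no $\varepsilon$-Ekeland equilibrium. Hence (iv) implies (i). □

By (ii), all paths of $\varepsilon$-steep moves in such an acyclic system have uniformly bounded length. The bound does not depend on the starting point, the order of play or the constraints.

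On compact spaces we can also locate the critical tolerance of a system that does have cycles.

**Corollary 3.1.** *Consider a compactly coupled system with bounded individual costs on a compact space $X$. Let $\varepsilon_*$ be the supremum of those $\varepsilon>0$ for which there is a cycle of $\varepsilon$-steep moves, with $\varepsilon_*=0$ if there is none.*

(i) *If $\varepsilon>\varepsilon_*$, there is a bounded $\varepsilon$-potential, and every complete dictator has an $\varepsilon$-Ekeland equilibrium.*

(ii) *If $0<\varepsilon<\varepsilon_*$, some finite shared constraint has no $\varepsilon$-Ekeland equilibrium.*

*Proof.* For (i), apply Lemma 3.2 with $\varepsilon_*<\varepsilon'<\varepsilon$, and then Lemmas 3.3 and 3.4. For (ii), take the profiles of a cycle of $\varepsilon$-steep moves. □

## 4. Quasi-equilibrium problems

For $k=1$, an equilibrium in the sense of Definition 2.1 is a solution of the quasi-equilibrium problem $QEP(\Phi,K)$. In this case the upper bound on the individual cost can be dropped.

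**Theorem 4.1.** *Let $\Psi$ be a compactly coupled acyclic bifunction on a metric space $X$, and let $\Phi:X\times X\to\mathbb R$ satisfy $\Phi\ge\Psi$. Then for every $\varepsilon>0$, every complete dictator $(S,K)$ and every $\tilde x\in S$, there is $\hat x\in K(\tilde x)$ such that*
$$\Phi(\hat x,y)+\varepsilon d(\hat x,y)>0\qquad\text{for all }y\in K(\hat x)\setminus\{\hat x\}.$$

*Proof.* It suffices to treat $\Psi$. We omit the player index. Take $\mu=\varepsilon/2$ and $\kappa,r$ as in (3.2), and put
$$\eta:=\min\{\kappa,\mu r/4\},\qquad\delta:=\min\{r,\eta/\Lambda\}.$$
By the Arzelà–Ascoli theorem, $X$ can be partitioned into finitely many classes, say $M$, such that any $a,a'$ in one class satisfy
$$\rho(\pi a,\pi a')\le\eta,\qquad\sup_z|g_z(a)-g_z(a')|\le\eta.$$

Consider an $\varepsilon$-chain $\Gamma$ from $x$ with $J(\Gamma)<\delta$ and with $N$ blocks. By (3.3), each $(u_b,u_{b+1})$ is improving. In particular, $\theta(u_{b+1})\le\theta(u_b)+2\Lambda$.

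Suppose that $b<b'$, that $u_b$ and $u_{b'}$ lie in one class, and that $\theta(u_{b'})\ge\theta(u_b)-\eta$. Applying (3.3) with $z=\pi(u_{b'})$ gives
$$\Psi(u_{b'},u_{b+1})\le-\mu r+3\eta<0.$$
This is absurd if $b'=b+1$, and it closes a cycle otherwise. Hence $\theta$ drops by more than $\eta$ between any two visits of $(u_b)$ to the same class.

The running maximum of $\theta(u_b)$ can therefore increase only at a first visit to a class. So $\theta(u_b)\le\theta(x)+2\Lambda M$ for all $b$, and
$$N\le M\Big(1+\frac{\theta(x)+2\Lambda M-\inf\theta}{\eta}\Big).$$
Summing (3.3) over the blocks, with $z=\pi(u_b)$ in block $b$, gives
$$\mu(\ell(\Gamma)-r)\le\theta(x)-\inf\theta+N(2\Lambda+\eta).$$
Thus $\ell(\Gamma)$ is bounded in terms of $x$, and Lemmas 3.3 and 3.4 apply. □

If $\Phi$ satisfies the triangle inequality and $\theta:=\Phi(v,\cdot)$ is lsc and bounded below for some $v$, one may take $\Psi(x,y)=\theta(y)-\theta(x)$. The usual equilibrium form of the EVP is therefore the case $g=0$ of Theorem 4.1.

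## 5. Generalized Nash equilibrium problems

For a game, Definition 2.1 describes the solutions of a dictated generalized Nash equilibrium problem. An $\varepsilon$-Ekeland equilibrium $\hat x$ is an exact equilibrium once $\varepsilon d_i(\hat x^i,\cdot)$ is added to the cost of each player $i$.

### 5.1. Polynomial potentials

The following is a counterpart, for smooth games, of the characterization of finite acyclic games in [15].

**Corollary 5.1.** *Let each $X^i$ be a compact convex subset of a Euclidean space, and let each $c^i$ be $C^1$ near $X$. The game is acyclic if and only if it has a polynomial $\varepsilon$-potential for every $\varepsilon>0$.*

*Proof.* Sufficiency is clear. For necessity, Example 2.1(2) and Theorem 3.1 give a bounded $(\varepsilon/2)$-potential $P$.

For $w\in X$ and $0<t\le1/2$, put $A_wx:=(1-t)x+tw$. This map sends a move of player $i$ to a parallel move of the same player. The slope of a move is the average of a directional derivative of $c^i$ along it. By uniform continuity of the gradients, we can fix $t$ so small that every $A_w$ sends $\varepsilon$-steep moves to $(\varepsilon/2)$-steep moves.

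Work in the affine hull of $X$, and let $\varphi$ be a smooth probability density supported in $X$. Define
$$\tilde P(x):=\int P(A_wx)\varphi(w)\,dw .$$
A change of variables exhibits $\tilde P$ as a rescaled convolution, so it is the restriction of a $C^\infty$ function. On $\varepsilon$-steep moves, $\tilde P(y)-\tilde P(x)\le-\frac12d(x,y)$.

Choose a polynomial $R$ with $|\nabla R-\nabla\tilde P|\le1/4$ on $X$. Then $4R$ is an $\varepsilon$-potential. □

### 5.2. Exact equilibria

In this subsection compact coupling is not assumed. Give each $X^i$ a Hausdorff topology, for instance a weak topology, and let $\tau$ be the product topology. We use the following assumption.

(U) On every $\tau$-compact subset of $X$, each $c^i$ is lsc and each function $x\mapsto c^i(a|x^{-i})$, $a\in X^i$, is upper semicontinuous.

It holds for the weak topologies in Example 2.1(3) when the $\theta^i$ are weakly lsc.

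Call a game *differentiable* if each $X^i$ is a connected open subset of a normed space, and each $c^i$ is norm continuous and has a Gâteaux derivative $D_ic^i$ in its own variable. We say that $i$ *influences* $j\ne i$ if, for every $x\in X$ and every nonempty norm-open $U\subseteq X^i$, the functionals
$$D_jc^j(a|x^{-i}),\qquad a\in U,$$
span a space of dimension at least two. For $C^2$ costs this holds whenever the mixed derivative $D_iD_jc^j$ has rank at least two everywhere. This relation defines the directed *influence graph* on the players.

**Theorem 5.1.** *Let a game satisfy* (U) *and one of the following conditions:*

(a) *$k=2$;*

(b) *the game is differentiable and its influence graph is strongly connected.*

*Then every $\tau$-compact shared constraint has an equilibrium if and only if the game is acyclic.*

*Proof.* The profiles of a cycle form a compact constraint without equilibrium. Conversely, let $S$ be a $\tau$-compact shared constraint without equilibrium. We claim that from every $x\in S$ there is an improvement path in $X$ that ends in $S$ and in which every player moves.

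In case (a), some player $i$ can improve from $x$ within $S$. Let her move to a minimizer of $c^i$ on the compact set $\{y\in S\mid y^{-i}=x^{-i}\}$. That point is not an equilibrium, so the other player can improve from it within $S$. This proves the claim.

In case (b), let $(x,y)$ be any improving move of a player $i$ who influences $j$, and put $m:=(c^i(x)+c^i(y))/2$. By connectedness, the open sets
$$\{a\mid m<c^i(a|x^{-i})<c^i(x)\},\qquad\{b\mid c^i(y)<c^i(b|x^{-i})<m\}$$
are nonempty. Choose $a$ in the first with $\alpha:=D_jc^j(a|x^{-i})\neq0$. Then choose $b$ in the second such that $\beta:=D_jc^j(b|x^{-i})$ is linearly independent of $\alpha$.

Take $v$ with $\alpha(v)<0<\beta(v)$, and put $w:=x^j+tv$. Displaying only the coordinates $i$ and $j$, we see that for small $t>0$,
$$x\to(a,x^j)\to(a,w)\to(b,w)\to(b,x^j)\to y$$
is an improvement path in which both $i$ and $j$ move. Start from an improving move within $S$ and repeat this refinement. By strong connectivity, every player eventually moves, which proves the claim.

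To finish, we combine Kukushkin's device of replaying a path [13] with Bergstrom's covering argument [2]. Take a path from $x\in S$ to $y\in S$ as in the claim. Replay it from $x'\in S$, letting the same players choose the same strategies in the same order. Each intermediate profile depends $\tau$-continuously on $x'$, and so ranges over a compact set. By (U), all moves remain improving for $x'$ in a neighbourhood of $x$ in $S$. Since every player moves, the replayed path ends exactly at $y$.

Finitely many such neighbourhoods cover $S$. Let $y_1,\dots,y_n\in S$ be the corresponding endpoints. From each of them an improvement path leads to one of $y_1,\dots,y_n$, so there is a cycle. □

### 5.3. Limits of the results

The first example shows that Theorem 5.1 fails for three players without (b). It also shows that Lipschitz costs on compact sets do not suffice for Theorem 3.1.

**Example 5.1.** Let $X^1=X^2=X^3=[-1,2]$ and $r_n:=2^{-n}$. Put
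$$t_n:=(r_n,1-r_n,0)\quad(n\ge0),\qquad s_n:=(r_{n-1},1-r_n,0)\quad(n\ge1).$$
Let $\sigma(x^1,x^2,x^3):=(x^3,x^1,x^2)$, and let $S$ consist of these points and their images under $\sigma$ and $\sigma^2$. Since $s_n,t_n\to\sigma t_0$, the set $S$ is compact.

For $n\ge1$, place open cubes of half-side $r_n/4$ around $s_n$ and $t_n$. We call them *wells of index $n$*, owned by players $2$ and $1$ respectively. Their images under $\sigma$ and $\sigma^2$ are wells of the same index, and each application of $\sigma$ shifts the owner by $1$ modulo $3$.

A well belongs to *family $j$* if the $j$-th coordinate of its centre is zero. Player $j$ owns no well of family $j$. In such a well, $|x^j|$ is strictly smaller than the other two coordinates. Also, the intervals $I_n:=(3r_n/4,5r_n/4)$ are pairwise disjoint, and $(x^1,1-x^2)$ lies in $I_{n-1}\times I_n$ on the well around $s_n$ and in $I_n\times I_n$ on the well around $t_n$. It follows that all wells are disjoint, and that none contains $t_0$, $\sigma t_0$ or $\sigma^2t_0$.

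Fix a smooth $\chi:\mathbb R^3\to[0,1]$ supported in $(-1,1)^3$ with $\chi(0)=1$, and fix numbers $a_n>0$. On a well of index $n$ with centre $v$ and owner $i$, set
$$c^i(x):=-a_n\,\chi\big(4(x-v)/r_n\big).$$
Set $c^i:=0$ outside the wells owned by $i$.

*The game is acyclic.* Every improving move ends in a well owned by the mover. Put $E(x):=\min_j|x^j|$. An improving move into family $j$ leaves $x^j$ unchanged, so it does not decrease $E$. It increases $E$ strictly if it starts in a well of another family. A cycle must therefore stay in one family, which by symmetry we take to be family $3$.

An improving move into the well around $s_n$ keeps $x^1\in I_{n-1}$, so within this family it starts in the well around $s_n$ or $t_{n-1}$. An improving move into the well around $t_n$ keeps $1-x^2\in I_n$, so it starts in the well around $t_n$ or $s_n$. Thus no move goes backwards in the order $s_1,t_1,s_2,t_2,\dots$, and a cycle must stay in one well. There only the owner moves and her cost strictly decreases, a contradiction.

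*The shared constraint $S$ has no equilibrium.* The moves $t_{n-1}\to s_n$ and $s_n\to t_n$ have length $r_n$ and lower the mover's cost from $0$ to $-a_n$. Together with their images under $\sigma$ and $\sigma^2$, they give a feasible improvement from every point of $S$.

Two choices of $a_n$ are of interest.

1. For $a_n=e^{-1/r_n}$, the costs are $C^\infty$. By Theorem 3.1, $S$ has an $\varepsilon$-Ekeland equilibrium for every $\varepsilon>0$, although it has no equilibrium. No lsc function decreases strictly along all improving moves, since its minimizer on $S$ would be an equilibrium. So the potentials in Theorem 3.1 and Corollary 5.1 cannot be chosen independently of $\varepsilon$.

2. For $a_n=r_n$, the costs are Lipschitz and the moves above are $1$-steep. So $S$ has no $\varepsilon$-Ekeland equilibrium for $\varepsilon\le1$. Here $z\mapsto c^i(\cdot|z^{-i})$ is bounded in $BL(X^i)$ and continuous in the supremum norm. These two properties therefore cannot replace the continuity required in Definition 2.2.

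**Example 5.2.** Compactness of the signal spaces is also needed, as the classical game of naming the larger integer shows. Let $X^1=X^2=\mathbb N$ with the discrete metric. Let $c^i(x)=0$ if $x^i$ exceeds the other coordinate, and $c^i(x)=1$ otherwise. With $Z^i=X^i$ and $\theta^i=0$, all requirements of Definition 2.2 hold except compactness. Every improving move increases $\max\{x^1,x^2\}$, so the game is acyclic. Yet a $1$-steep move is available at every profile.

## Concluding remarks

For compactly coupled games with bounded individual costs, Ekeland's principle holds under every complete dictator exactly when there is no finite improvement cycle. The scalar function that the triangle inequality supplies in earlier work is here constructed from acyclicity, separately for each tolerance. Example 5.1 shows that the dependence on the tolerance is unavoidable and that, with three players, the perturbation cannot in general be removed even for smooth costs and a compact constraint. For $k\ge2$ our proof uses the upper bound on the individual costs, and we leave open whether it can be dropped.
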